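# Drift-Free Population Sizes in Genetic Algorithms and Their Inverse Relation to the Mutation Probability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The population of a genetic algorithm is usually sized to make the sampling error small. We ask how large it must be for the error to disappear. Every offspring must keep exactly the distribution that the canonical algorithm gives it, but different offspring may be dependent. Divide the string into $b$ blocks of length $m$. Call a population size drift-free if, for every population and fitness function, the offspring can be coupled so that each schema defined on a block receives the floor or the ceiling of its expected number of trials. We prove that every size above a constant times $\sqrt b/p^m$ is drift-free, where $p$ is the mutation probability. For $p\le 1/(m\sqrt b)$ this is optimal up to an absolute constant. The transition is abrupt: within a constant factor in the population size, the unavoidable error falls from order $\sqrt b$ individuals to less than one. For schemata of order one, string length $l$ and the standard rate $p=1/l$, the threshold has order $l^{3/2}$. For order one we also determine it for all $p\le1/4$, up to a logarithmic factor in an intermediate range.

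**Keywords:** Genetic algorithms, Population size, Genetic drift, Minimal spread, Vector balancing, Convex order

## I. Introduction

The schema theory of genetic algorithms (GAs) describes the expected number of trials that a schema receives [1]. A finite population realizes this expectation only approximately. The resulting fluctuation, known as genetic drift, can remove good building blocks, and population-sizing models are designed to keep that risk low [2]-[4].

Gao [2] expressed population sizing directly in terms of sampling error. He showed that $O(l/\epsilon^2)$ offspring reproduce the probabilities of all schemata to within $\epsilon$, and that $O(\ln l/\epsilon^2)$ suffice for order one. Under a relative error criterion his bound is inversely proportional to the mutation probability, a relation that he connected with the experiments of Schaffer et al [5]. These bounds are sufficient conditions. As Remark 2.1 of [2] stresses, they rest on the conditional independence of the offspring.

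The schema theorem, however, uses only the distribution of a single offspring. One may therefore keep that distribution and choose the dependence so as to suppress drift. Several lines of work bear on this idea.

(1) Baker's stochastic universal sampling [6] is unbiased and has minimal spread: each parent is selected the floor or the ceiling of its expected number of times. This guarantee concerns parents. It does not extend to schemata, even of order one.

(2) Balanced sampling [7] and discrepancy theory [8], [9] control many counts at once. For $l$ allele counts, Spencer's theorem gives an error of $O(\sqrt l)$ individuals, which cannot be improved for selection alone. For all schemata of higher order, independent sampling is nearly optimal over a wide range of accuracies [10].

(3) Couplings with a constant sum are studied as complete mixability [11] and antithetic sampling [12]. We know of no result there that covers the sampling distributions of GAs.

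In this paper we ask whether Baker's two properties can hold for schemata, through a whole generation of selection, crossover and mutation. For $b$ disjoint classes of competing schemata of order $m$, and mutation probability $p\le1/(m\sqrt b)$, the answer is as follows.

> *Drift can be removed, without altering the distribution of any offspring, precisely when the population size reaches the order $\sqrt b/p^m$.*

Between $b$ and this threshold, the discrepancy bound of order $\sqrt b$ is the best possible. Above the threshold only integer rounding remains, with probability one and in every generation. The inverse relation between population size and mutation probability thus becomes a necessary and sufficient condition.

The construction lets the mutations in each half of the population cancel the error of the other half, in an infinite sequence of shrinking corrections. It uses the recent solution of the Komlós conjecture by Guo, Fang and Lu [13], in the version of Karingula and Lovett [14]. Convex-order forms of that theorem are due to Ercan [15]. A related passage from convex domination to an exact sum, for Gaussian vectors, appears in [16].

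Section II defines drift-free population sizes. Section III proves a general cancellation theorem, applies it to schemata, and establishes the lower bounds. Section IV lists what remains open. The balancing tools are collected in Appendix A.

## II. Unbiased Samplers, Minimal Spread and Drift-Free Population Sizes

Let $S=\{0,1\}^l$, let $\vec X\in S^N$ be the current population, and let $f:S\to(0,\infty)$ be the fitness function. The canonical GA of [2] produces an offspring in three steps.

(a) Two parents are selected independently, with probabilities proportional to fitness.

(b) With probability $p_c$, a cut $t$ is drawn uniformly from $\{1,\dots,l\}$. The intermediate individual $V$ then takes positions $1,\dots,t$ from the first parent and the rest from the second. Otherwise $V$ is the first parent.

(c) Each bit of $V$ is flipped independently with probability $p\in(0,1/2]$, giving the offspring $Y$.

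Write $\mu$ for the law of $V$ and $\nu$ for the law of $Y$. Thus $\nu$ is the sampling distribution of [2].

Let $l=mb$, and divide the positions into $b$ consecutive blocks of length $m$. The *block schema* $\mathcal L_{j,y}$ consists of the strings whose $j$th block equals $y\in\{0,1\}^m$. For $m=1$ these are all the schemata of order one. Let $N(\vec Y,\mathcal L)$ be the number of members of a population $\vec Y$ that lie in $\mathcal L$.

**Definition 2.1** An *unbiased sampler* is a random population $\vec Y=(Y_1,\dots,Y_N)$ in which every $Y_i$ has law $\nu$. Its *deviation* is
$$\Delta=\max_{j,y}\,\bigl|N(\vec Y,\mathcal L_{j,y})-N\nu(\mathcal L_{j,y})\bigr|.$$
It has *minimal spread* if $\Delta<1$ with probability one.

**Definition 2.2** A population size $N$ is *drift-free* if an unbiased sampler with minimal spread exists for every $\vec X\in S^N$ and every $f$. We denote by $N^*$ the least integer such that all $N\ge N^*$ are drift-free.

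**Remark 2.1:** Unbiasedness concerns the whole string, so it preserves the expected count of every schema of every order. Adjusting the mutation rate at each position to compensate for the selection error does not achieve this. The errors at different positions are correlated, and the adjustment would transfer the correlations to the mutations within an offspring.

**Remark 2.2:** Our upper bounds hold for an arbitrary law $\mu$, and hence for any selection and crossover operators. Our lower bounds use (a) and (b), with any $p_c\in[0,1]$.

A *mixed individual* is a $b\times2^m$ array whose rows are probability vectors. We identify a string with the zero-one array recording its blocks. Let $T(x)$ be the expected array of the string obtained by mutating $x$. Every entry of $T(x)$ is at least $p^m$, and $\overline T=E[T(V)]$ has entries $\nu(\mathcal L_{j,y})$.

**Definition 2.3** A *splitting* of the mutation operator is a family $(\xi_x)_{x\in S}$ of finitely supported random arrays such that each $\xi_x$ has mean zero and independent rows, and $T(x)+\xi_x$ is always a mixed individual.

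For finitely supported random vectors, write $W\preceq\xi$ if $E\varphi(W)\le E\varphi(\xi)$ for all convex $\varphi$. By Strassen's theorem [17], this holds if and only if there is a coupling with $E[\xi\mid W]=W$. The relation is preserved by linear maps, and it confines $W$ to the convex hull of the support of $\xi$. If $E\xi=0$ and $r_t>0$, Jensen's inequality gives, for arbitrarily dependent $W_t$,
$$W_t\preceq r_t\xi\ \text{ for all }t,\quad \sum_t r_t\le R\quad\Longrightarrow\quad\sum_tW_t\preceq R\xi. \tag{1}$$

Throughout, $\sigma$ is a vector of independent fair signs of the appropriate dimension. A random sign vector $s$ is *symmetric* if $-s$ has the same law. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## III. Bounds on the Drift-Free Population Size and the Role of Mutation

We begin with a general theorem that reduces the removal of drift to a balancing problem.

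**Theorem 3.1** Let $(\xi_x)$ be a splitting, and let $\alpha\ge1$, $\beta\ge0$. Suppose that for every $n$, and all arrays $v_1,\dots,v_n$ that are differences of two mixed individuals, there is a symmetric random sign vector $s$ with
$$\sum_{i=1}^n s_iv_i\preceq(\alpha+\beta\sqrt n)\,\xi_x\qquad\text{for all }x\in S. \tag{2}$$
Then every $N\ge\max\{24\alpha,(48\beta)^2\}$ is drift-free.

Put $R=\alpha+2\beta\sqrt N$. The proof uses the following lemma, an adaptation of the halving argument of [9].

**Lemma 3.1** Assume (2). Any $n\le N$ finitely supported random mixed individuals $Q_1,\dots,Q_n$ can be coupled so that $Z=\sum_i(Q_i-EQ_i)$ satisfies $-Z\preceq R\xi_x$ for all $x$.

Proof. Suppose first that all the probabilities are multiples of $2^{-h}$. Represent each $Q_i$ as a uniform choice from a list of $2^h$ arrays.

For $t=h,h-1,\dots,1$, pair up the $2^t$ entries remaining in each list. Apply (2) to the differences of all $n2^{t-1}$ pairs, and keep the first or the second member of each pair according to its sign. Each sign is fair given the past, so the final survivor of list $i$ has the law of $Q_i$.

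In round $t$, the sum of the list averages changes by $2^{-t}$ times the signed sum. The total change is $Z$. Since the signs are symmetric and
$$\sum_{t\ge1}2^{-t}\bigl(\alpha+\beta\sqrt{N2^{t-1}}\bigr)\le R,$$
the claim follows from (1). For general probabilities, approximate by dyadic ones on the same supports and take a convergent subsequence of the couplings. Q.E.D.

If $Q_i$ is a function of some underlying variable, the coupling extends to these variables: draw each from its conditional law given $Q_i$.

Proof of Theorem 3.1. The hypothesis gives $N\ge12R$. Divide the indices into two groups $G_0,G_1$, each of size at least $N/3\ge4R$.

*Step 1: Alternating corrections.* At stage $t=0,1,2,\dots$ the group $G_{t\bmod2}$ acts. The first time an index $i$ acts, it receives an intermediate individual $V_i$ and the array $T(V_i)$. Whenever it acts at a stage $t\ge1$, it adds a term $2^{-t}\xi_{i,t}$ to its array.

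Let $\mathcal F_t$ be the history through stage $t$, with $\mathcal F_{-1}$ trivial. Each stage will have finitely many outcomes. Let $Z_t$ be the sum, over the indices that have acted so far, of the current array minus $\overline T$. We maintain the property
$$\text{conditionally on }\mathcal F_{t-1},\qquad -Z_t\preceq2^{1-t}R\,\xi_x\quad\text{for all }x. \tag{3}$$

At stage 0, give each $V_i$, $i\in G_0$, the law $\mu$, and couple the arrays $T(V_i)$ by Lemma 3.1. Then (3) holds.

Let $t\ge1$, and let $n$ be the size of the acting group. Conditionally on $\mathcal F_{t-2}$, property (3) and $n\ge4R$ give $-2^tZ_{t-1}/n\preceq\xi_x$. Strassen's theorem supplies, for each $x$, a probability kernel $\kappa_x(z,\cdot)$, determined by $\mathcal F_{t-2}$, with two properties:

(i) the mean of $\kappa_x(z,\cdot)$ is $-2^tz/n$;

(ii) its average over the conditional law of $Z_{t-1}$ given $\mathcal F_{t-2}$ is the law of $\xi_x$.

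Now condition on $\mathcal F_{t-1}$, and prescribe the following marginal law for each acting index $i$. If $t=1$, first draw $V_i$ from $\mu$. Then, for any $t\ge1$, draw $\xi_{i,t}$ from $\kappa_{V_i}(Z_{t-1},\cdot)$.

By (i), the conditional means of the terms $2^{-t}\xi_{i,t}$ add up to $-Z_{t-1}$. Hence, with sums over the acting group,
$$Z_1=\sum_i\bigl(Q_i-E[Q_i\mid\mathcal F_0]\bigr),\qquad Q_i=T(V_i)+\tfrac12\xi_{i,1},$$
and for $t\ge2$,
$$Z_t=2^{-t}\sum_i\bigl(Q_i-E[Q_i\mid\mathcal F_{t-1}]\bigr),\qquad Q_i=T(V_i)+\xi_{i,t}.$$
In both cases the $Q_i$ are mixed individuals. Coupling them by Lemma 3.1, conditionally on $\mathcal F_{t-1}$, gives (3).

*Step 2: The limit.* The array of index $i$ converges to
$$\pi_i=T(V_i)+\sum_t2^{-t}\xi_{i,t},$$
where $t\ge1$ runs over the stages at which $i$ acts. This is a convex combination of $T(V_i)$ and the arrays $T(V_i)+\xi_{i,t}$, so it is a mixed individual. By (3), $Z_t\to0$. Therefore
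$$\sum_{i=1}^N\pi_i=N\overline T. \tag{4}$$

Each $V_i$ has law $\mu$. If $i$ acts at stage $t\ge2$, then $V_i$ and all its earlier corrections are $\mathcal F_{t-2}$-measurable. By (ii), the conditional law of $\xi_{i,t}$ given $\mathcal F_{t-2}$ is that of $\xi_x$ with $x=V_i$. At stage 1, $V_i$ is independent of $Z_0$, so (ii) gives the same law for $\xi_{i,1}$ given $V_i$.

Thus, given only $V_i=x$, the corrections of index $i$ are independent copies of $\xi_x$. In particular,
$$\text{given }V_i=x,\ \text{the array }\pi_i\text{ has independent rows and mean }T(x). \tag{5}$$

*Step 3: Rounding.* Fix a block $j$. Consider the polytope of nonnegative $N\times2^m$ matrices with row sums one, in which the sum of column $y$ lies between $\lfloor N\nu(\mathcal L_{j,y})\rfloor$ and $\lceil N\nu(\mathcal L_{j,y})\rceil$. The incidence matrix of a bipartite graph is totally unimodular, so the vertices of this polytope are zero-one matrices.

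By (4), the polytope contains $(\pi_i(j,y))_{i,y}$. Using a fixed triangulation, draw a random vertex with this mean, and let its $i$th row specify block $j$ of $Y_i$. Given all the stages, do this independently for the different blocks.

The resulting population has minimal spread. By (5), for any string with blocks $y_1,\dots,y_b$,
$$P\{Y_i=(y_1,\dots,y_b)\mid V_i=x\}=E\Bigl[\prod_j\pi_i(j,y_j)\Bigm|V_i=x\Bigr]=\prod_jT(x)(j,y_j).$$
This is the law of ordinary mutation, so $Y_i$ has law $\nu$. Q.E.D.

A simple splitting already gives the main upper bound.

**Corollary 3.1** Every population size
$$N\ge10^5\,\frac{\sqrt b}{p^m} \tag{6}$$
is drift-free. For every $N$, there is an unbiased sampler with $\Delta\le3000\sqrt b$.

Proof. Let $\Pi$ subtract from each row of an array its average, and set $\xi_x=\frac12p^m\,\Pi\sigma$ for all $x$. The rows are independent and sum to zero, and the entries have absolute value at most $p^m$. So this is a splitting.

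A difference $v$ of mixed individuals satisfies $\|v\|_2\le\sqrt{2b}$ and $\Pi v=v$. Lemma A.2 gives symmetric signs with $\sum s_iv_i\preceq1000\sqrt{2b}\,\sigma$. Applying $\Pi$, we obtain (2) with $\alpha=3000\sqrt b/p^m$ and $\beta=0$. Theorem 3.1 proves the first assertion.

For the second, apply Lemma 3.1 to $N$ strings of law $\nu$. The entries of $Z$ are then bounded by $\alpha p^m$. Q.E.D.

Since minimal spread has no failure probability, its consequences hold over a run of unlimited length.

**Corollary 3.2** Under (6), a GA can be run with unbiased samplers so that, with probability one, the following hold in every generation for every block schema $\mathcal L$.

(a) Its frequency among the offspring differs from $\nu(\mathcal L)$ by less than $1/N$.

(b) It has at least $\lfloor Np^m\rfloor$ representatives among the offspring.

(c) Its count does not decrease if its expected new count is at least its present count.

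Proof. The new count is the floor or the ceiling of $N\nu(\mathcal L)$, and $\nu(\mathcal L)\ge p^m$. Q.E.D.

For large mutation probabilities, a different splitting improves (6) for schemata of order one.

**Theorem 3.2** Let $m=1$ and $l\ge2$. Every population size
$$N\ge C\Bigl(\sqrt{l/p}+\frac{\ln l}{p^2}\Bigr)$$
is drift-free.

Proof. Identify a mixed individual with its vector of probabilities of the allele 1. Take $\xi_x=Y-EY$, where $Y$ is the mutation of $x$. By Theorem 3.1, it suffices to prove (2) with $\alpha=C\sqrt{l/p}$ and $\beta=C\sqrt{\ln l}/p$.

Let $A$ be the matrix with columns $v_1,\dots,v_n\in[-1,1]^l$. Apply Lemma A.2 to the vectors $(v_i/\sqrt l,e_i)/\sqrt2\in\mathbb R^{l+n}$ and the set
$$D=\bigl\{(w,z):\|Az\|_\infty\le\sqrt{2n\ln(200l)}\bigr\}.$$
Hoeffding's inequality shows that $D$ is admissible. We obtain symmetric signs $s$ for which $Z=As$ satisfies
$$\|Z\|_\infty\le C\sqrt{n\ln l},\qquad (Z/\sqrt l,\,s)\preceq C\sigma. \tag{7}$$

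Let $\Gamma$ be obtained from $AA^T$ by replacing each eigenvalue $\lambda$ by $\min\{\lambda,l\}$. Then $\|\Gamma\|\le l$ and $\Gamma_{jj}\le n$. For $u\in\mathbb R^l$, let $w$ be its projection on the eigenspaces with $\lambda>l$. Since $\langle u,Z\rangle=\langle w,Z\rangle+\langle A^T(u-w),s\rangle$, (7) gives
$$Ee^{\langle u,Z\rangle}\le\exp\bigl(Cl\|w\|_2^2+C\|A^T(u-w)\|_2^2\bigr)=\exp(Cu^T\Gamma u). \tag{8}$$

Mutation can be performed by choosing a set $J$ that contains each position independently with probability $2p$, and resetting bit $j\in J$ to $(1+\sigma_j)/2$. In this representation,
$$(\xi_x)_j=(1_{j\in J}-2p)(\tfrac12-x_j)+\tfrac12\,1_{j\in J}\,\sigma_j. \tag{9}$$

The principal submatrix $\Gamma_J$ has the same norm as $\sum_{j\in J}\Gamma^{1/2}e_je_j^T\Gamma^{1/2}$. Each summand has norm at most $n$, and the expected sum has norm at most $2pl$. By Lemma A.4, $\|\Gamma_J\|\le2e^2pl+n\ln(2l)$ with probability at least $1/2$.

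Put $\tau=2e^2pl+n\ln(2l)+n$, and call $J$ good if $\|\Gamma_J\|\le\tau$. Adding one position to $J$ increases the norm by at most $n$. Therefore
$$q_j:=P\{j\in J,\ J\text{ is good}\}\ge p.$$

For a fixed good $J$, let $W^J$ have coordinates $1_{j\in J}Z_j/q_j$. For other $J$, let $W^J=0$. By (7) and (8),
$$\|W^J\|_\infty\le C\sqrt\tau/p,\qquad Ee^{\langle u,W^J\rangle}\le\exp\bigl(C\tau\|u\|_2^2/p^2\bigr).$$
Lemma A.3 gives $2W^J/\rho\preceq\sigma$ for some $\rho=C\sqrt\tau/p$.

Draw $J$ independently of $Z$. Given $J$, use Strassen's theorem to couple a fair sign vector $\sigma$ to $Z$ so that $E[\sigma\mid J,Z]=2W^J/\rho$. Then $\sigma$ is independent of $J$, so (9) has the correct law, and $E[\xi_x\mid Z]=Z/\rho$. Thus $Z\preceq\rho\,\xi_x$ for every $x$. Since $\rho\le C(\sqrt{l/p}+\sqrt{n\ln l}/p)$, this proves (2). Q.E.D.

We now turn to lower bounds. We need a norm in which the error of selection is large, while the corrections available from crossover and mutation are small. Its construction combines the determinant argument of [9] with a volume estimate of the kind used by Gluskin [18].

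**Lemma 3.2** There is an absolute constant $r>0$ with the following property. For every power of two $K$, there are a nonsingular matrix $A\in\{0,1\}^{K\times K}$, a vector $z\in(0,1)^K$, and a norm $\|\cdot\|$ on $\mathbb R^K$ such that

(a) $\|v\|\le\|v\|_1/\sqrt K$ for all $v$;

(b) any column of $A$, with any initial segment replaced by zeros, has norm at most 7;

(c) $\|A(n-z)\|\ge rK$ for every nonnegative integer vector $n$ with $\sum_kn_k\le10K$.

Proof. A uniformly random zero-one matrix has $E(\det A)^2=(K+1)!/4^K$. We can therefore choose $A$, with columns $a_1,\dots,a_K$, so that $|\det A|\ge(\sqrt K/4)^K$.

For $0\le q\le\log_2K$, take the $K2^q$ vectors $2^{q/4}a_k1_I$, where $a_k1_I$ is the restriction of a column to a dyadic interval $I$ of length $K2^{-q}$. Each has Euclidean length at most $2^{-q/4}\sqrt K$. Let $B$ be the symmetric convex hull of all these vectors and the vectors $\sqrt Ke_j$. Let $\|\cdot\|$ have unit ball $B$.

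Property (a) is immediate. A final segment is a disjoint union of dyadic intervals, at most one of each length. So (b) follows from $\sum_q2^{-q/4}<7$.

Šidák's inequality [19] states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. If $B^\circ$ is the polar body and $g$ is a standard normal variable, it gives
$$\operatorname{vol}(\sqrt KB^\circ)\ge P\{|g|\le1\}^K\prod_{q\ge0}P\{|g|\le2^{q/4}\}^{K2^q}\ge e^{-CK}.$$
The Blaschke-Santaló inequality gives $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\le(2\pi e/K)^K$. Hence $\operatorname{vol}(B)\le(C/\sqrt K)^K$.

There are $\binom{11K}{K}\le(11e)^K$ vectors $n$ in (c). The sets $An+rKB$ therefore have total volume at most $(Cr\sqrt K)^K$. For small $r$, they cannot cover $A(0,1)^K$, whose volume is $|\det A|$. Choose $z$ so that $Az$ is uncovered. Q.E.D.

**Theorem 3.3** There are absolute constants $c,C>0$ such that the following holds for every $p_c\in[0,1]$. Suppose that $\Lambda\ge C$ and that either

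(i) $\Lambda=\min\{N,b,(mp)^{-2}\}$ and $Np^m\le c\sqrt\Lambda$; or

(ii) $m=1$, $1/l\le p\le1/4$ and $\Lambda=N\le c\sqrt{l/p}$.

Then there are a population of size $N$ and a fitness function for which every unbiased sampler satisfies
$$P\{\Delta\ge c\sqrt\Lambda\}\ge4/5.$$

Proof. Let $\eta>0$ be a small absolute constant, and let $K$ be a power of two in $(\eta\Lambda/2,\eta\Lambda]$. Put $w=1$ in case (i). In case (ii), where $N\le l$, put $w=\lfloor l/N\rfloor$. In both cases $K<N$ and $Kw\le\eta b$. Take $A$, $z$ and the norm from Lemma 3.2.

*Step 1: The population.* Divide the first $Kw$ blocks into $K$ segments of $w$ consecutive blocks. For $1\le k\le K$, the $k$th *carrier* has ones throughout the segments $j$ with $A_{jk}=1$, and zeros everywhere else. The other $N-K$ individuals are the zero string.

The carriers are distinct and nonzero. Give carrier $k$ fitness $z_k$, and give every other string fitness $(N-\sum_kz_k)/(N-K)$. Carrier $k$ is then selected with probability $z_k/N$.

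Let $F(y)_j$ be the fraction of the blocks of $y$ in segment $j$ that consist entirely of ones. Put $H=F$ in case (i), and $H=(F-p\mathbf 1)/(1-2p)$ in case (ii). For an offspring $Y$ with first parent $X$ and intermediate individual $V$, define
$$G=H(Y)-F(X).$$

*Step 2: The effect of crossover.* We have $F(V)=F(X)$ unless a cut falls within the first $Kw$ blocks and some parent is a carrier. This event has probability at most $\eta\cdot2K/N$. On it, $F(V)-F(X)$ is a difference of two vectors, each zero or as in Lemma 3.2(b), plus a single entry of size at most one. Its norm is at most 15. Thus
$$N\,E\|F(V)-F(X)\|\le30\eta K.$$

*Step 3: The effect of mutation.* In case (i), a given block is altered with probability at most $mp$. If neither parent is a carrier, the corresponding entry of $F$ changes with probability $p^m$. By Lemma 3.2(a),
$$N\,E\|H(Y)-F(V)\|\le\sqrt K\,(2Kmp+Np^m)\le\bigl(2\sqrt\eta+c\sqrt{2/\eta}\bigr)K.$$

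In case (ii), given $V$, each coordinate of $H(Y)-F(V)$ has mean zero and variance at most $4p/w$. Since $Kw\ge\eta l/4$,
$$N\,E\|H(Y)-F(V)\|\le2N\sqrt{pK/w}\le4cK/\sqrt\eta.$$

Choosing first $\eta$ and then $c$ small, we obtain in both cases
$$N\,E\|G\|\le rK/22. \tag{10}$$

*Step 4: An arbitrary sampler.* Let $\vec Y$ be unbiased. Attach to each $Y_i$ a first parent $X_i'$, drawn from the conditional law of $X$ given $Y=Y_i$. Each pair $(X_i',Y_i)$ then has the law of $(X,Y)$. Put $G_i=H(Y_i)-F(X_i')$, and let $n_k$ count the occurrences of carrier $k$ among the $X_i'$. Then
$$\sum_iH(Y_i)-N\,EH(Y)=A(n-z)+\sum_iG_i-N\,EG. \tag{11}$$

We have $E\sum_kn_k\le K$. By Markov's inequality and (10), with probability at least $4/5$ both $\sum_kn_k\le10K$ and $\sum_i\|G_i\|\le10rK/22$ hold. On this event, Lemma 3.2(c) shows that (11) has norm at least $rK/2$.

By Lemma 3.2(a), some coordinate of (11) then has absolute value at least $r\sqrt K/2$. Every coordinate is an average of count errors of block schemata, multiplied by at most two. Hence $\Delta\ge r\sqrt K/4\ge c\sqrt\Lambda$. Q.E.D.

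Combining the upper and lower bounds gives the threshold announced in the introduction.

**Corollary 3.3** Let $b\ge C$ and $p\le1/(m\sqrt b)$. Then
$$c\,\frac{\sqrt b}{p^m}\le N^*\le C\,\frac{\sqrt b}{p^m}.$$
Moreover, whenever $C\le N\le c\sqrt b/p^m$, some population and fitness function force $\Delta\ge c\sqrt{\min\{N,b\}}$, with probability at least $4/5$, for every unbiased sampler.

Proof. The upper bound is Corollary 3.1. Let $c_0\le1$ be the small constant of Theorem 3.3, and suppose $N\le c_0^2\sqrt b/p^m$. In case (i) of that theorem we have $\Lambda=\min\{N,b\}$.

If $N\ge b$, then $Np^m\le c_0\sqrt b$. If $N<b$, then $\sqrt b\le p^{-m}$ gives $N\le c_0^2p^{-2m}$, that is, $Np^m\le c_0\sqrt N$. So the theorem applies in both situations.

Finally, take $N=\lfloor c_0^2\sqrt b/p^m\rfloor\ge\lfloor c_0^2b\rfloor$. The forced deviation exceeds one when $b$ is large, so this size is not drift-free. Q.E.D.

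The standard rate $p=1/l$ satisfies the condition on $p$. It gives $N^*=\Theta(l^{m+1/2}/\sqrt m)$, with constants independent of $m$. For order one, we can follow the threshold beyond this range.

**Corollary 3.4** Let $m=1$, $l\ge C$ and $p\le1/4$. Define
$$N_0=\begin{cases}\sqrt l/p,& p\le l^{-1/2},\\ 1/p^2,& l^{-1/2}\le p\le l^{-1/3},\\ \sqrt{l/p},& l^{-1/3}\le p\le1/4.\end{cases}$$
Then $cN_0\le N^*\le CN_0\ln l$. The factor $\ln l$ can be omitted if $p\le l^{-1/2}$ or $p\ge((\ln l)^2/l)^{1/3}$.

Proof. The first range is Corollary 3.3. In the second and third ranges, apply cases (i) and (ii) of Theorem 3.3 respectively, with $\Lambda=N=\lfloor cN_0\rfloor$. The upper bounds follow from Theorem 3.2, in which the first term dominates when $p^3\ge(\ln l)^2/l$. Q.E.D.

The proofs suggest a simple reading of the threshold $\sqrt b/p^m$. Because parents are indivisible, selection can be forced to misallocate about $\sqrt b$ trials to a block schema. Mutation supplies at least $Np^m$ trials to each block schema in expectation. Drift can be removed once this supply covers the misallocation. The resulting inverse relation has the direction observed in [5], although it concerns sampling error and says nothing directly about on-line performance.

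## IV. Conclusion and Future Directions

We have shown that a sufficiently large GA admits unbiased sampling with minimal spread on every block, for any fitness function, selection operator and crossover operator. For the canonical operators and $p\le1/(m\sqrt b)$, the necessary and sufficient size has order $\sqrt b/p^m$. Mutation, ordinarily an additional source of sampling noise, is what makes the cancellation possible.

Several questions remain. For order one, our bounds differ by a factor of up to $\ln l$ when $l^{-1/2}<p<((\ln l)^2/l)^{1/3}$. For $m\ge2$, we have not determined the threshold for large $p$. The samplers are proved to exist, but no efficient implementation is given, and the constants are far from practical. It would also be of interest to treat overlapping classes of schemata, and to decide whether uniform crossover lowers the threshold.

## Appendix A. Balancing and comparison lemmas

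We claim no novelty for the tools in this appendix. The first is Lemma 1.4 of [14], stated there for finite supports. We repeat its argument in the form we need. Write $P+v$ for the translate of a law $P$, and $d_{TV}$ for total variation distance.

**Lemma A.1** Let $P$ be a probability measure with mean $\bar x$, concentrated on a compact convex set $\mathcal K\subset\mathbb R^d$. If $d_{TV}(P,P+6v_i)\le1/3$ for $1\le i\le n$, then $\bar x+\sum_is_iv_i\in\mathcal K$ for some signs $s_i$.

Proof. Use induction on $n$, in all dimensions at once. The case $n=0$ is clear. Put $v=v_n$ and $P_\pm=P\pm3v$, and define a law on $\mathbb R^{d+1}$ by
$$Q=\tfrac12\max(P_+,P_-)\otimes\delta_0+\tfrac12\min(P_+,P_-)\otimes\delta_1.$$
Its mean is $(\bar x,\theta)$ with $\theta\ge1/3$. Sorting a pair of numbers does not increase $\ell_1$ distances, so $d_{TV}(Q,Q+6(v_i,0))\le1/3$ for $i<n$. Also, $Q$ is concentrated on the compact convex set
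$$\{(x,t):0\le t\le1,\ \text{both points }x+(a\pm3t)v\text{ lie in }\mathcal K\text{ for some }|a|\le3(1-t)\}.$$
By induction, this set contains $(\bar x+\sum_{i<n}s_iv_i,\theta)$ for some signs. The corresponding interval $[a-3\theta,a+3\theta]$ lies in $[-3,3]$ and has length at least two. It therefore contains $1$ or $-1$, which we take as $s_n$. Q.E.D.

Let $U$ have independent coordinates with density $\frac32(1-|t|)^2$ on $[-1,1]$. After rescaling, Lemma 4.1 of [14] gives $d_{TV}(U,U+v)\le\sqrt3\,\|v\|_2$. Independent rounding of the coordinates shows that $E\varphi(U)\le E\varphi(\sigma)$ for convex $\varphi$. The next lemma follows by the minimax method of [20]; see [15] for a systematic treatment of such statements.

**Lemma A.2** Let $\|v_i\|_2\le1$ for all $i$. Let $D$ be a closed symmetric convex set with $P\{U\in D\}\ge0.99$, for example the whole space. There is a symmetric random sign vector $s$ such that $W_s=\frac1{1000}\sum_is_iv_i$ always lies in $D$ and satisfies $W_s\preceq\sigma$.

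Proof. Let $\varphi$ be even and convex with $\varphi(0)=0$. The set
$$\mathcal K=[-1,1]^d\cap D\cap\{\varphi\le20E\varphi(U)\}$$
contains $U$ with probability at least $0.94$. The law $P$ of $U$ conditioned on $\mathcal K$ has mean zero, and
$$d_{TV}(P,P+6v_i/50)\le0.12+6\sqrt3/50<1/3.$$
Lemma A.1 gives signs with $20W_s\in\mathcal K$. For these, $W_s\in D$ and $\varphi(W_s)\le E\varphi(\sigma)$.

As $\varphi$ varies, the vectors $(\varphi(W_s)-E\varphi(\sigma))_{s:W_s\in D}$ thus form a convex cone that misses the open positive orthant. Separation gives a law on these signs with $E\varphi(W_s)\le E\varphi(\sigma)$ for all such $\varphi$. Symmetrize this law. For a general convex function, apply the inequality to its even part minus its value at zero. Q.E.D.

**Lemma A.3** If $W$ is finitely supported, $\|W\|_\infty\le1$, and $Ee^{\langle u,W\rangle}\le e^{\|u\|_2^2/2}$ for all $u$, then $W\preceq C\sigma$.

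Proof. For a finite set $M$, put $h(M)=E\max_{t\in M}\langle t,\sigma\rangle$. The theorem of Bednorz and Latała [21] gives $M\subset M_1+M_2$, where $\sup_{t\in M_1}\|t\|_1$ and $E\sup_{t\in M_2}\langle t,g\rangle$ are at most $Ch(M)$, with $g$ a standard Gaussian vector. By Talagrand's subgaussian comparison theorem (see [22]), $E\sup_{M_2}\langle t,W\rangle\le CE\sup_{M_2}\langle t,g\rangle$. Hence, for an absolute constant $C_1$,
$$E\max_{t\in M}\langle t,W\rangle\le C_1h(M). \tag{12}$$

We now use Liu's tensorization idea, as presented in [22]. It suffices to treat a finite maximum $\varphi(x)=\max_k(\langle t_k,x\rangle+a_k)$. Let $k(W)$ be a maximizing index and let $\bar a=Ea_{k(W)}$. For $\gamma>0$, put
$$M^{(n)}=\Bigl\{(t_{k_1},\dots,t_{k_n}):\sum_ia_{k_i}\ge n(\bar a-\gamma)\Bigr\}.$$
The concatenation of $n$ independent copies of $W$ satisfies the hypotheses of the lemma. Apply (12) to it and to $M^{(n)}$, and divide by $n$. By the law of large numbers, the left side is at least $E\varphi(W)-\bar a-o(1)$. The right side is at most $E\varphi(C_1\sigma)-\bar a+\gamma$. Let $n\to\infty$ and then $\gamma\to0$. Q.E.D.

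**Lemma A.4 (Matrix Chernoff inequality [23])** Let $M_j$ be independent positive semidefinite $d\times d$ random matrices with $\|M_j\|\le L$. For $u\ge e^2\|\sum_jEM_j\|$,
$$P\Bigl\{\Bigl\|\sum_jM_j\Bigr\|>u\Bigr\}\le d\,e^{-u/L}.$$
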